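# On the Effect of Mean Reversion on Leave-One-Out Estimates: Sharp Bounds and Consistency for Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out (LOO) cross-validation is a standard way to assess and tune the $k$-nearest-neighbor ($k$-NN) classifier. Its known distribution-free guarantees either have polynomial tails or deteriorate exponentially with the dimension, and they do not cover an unrestricted search over $k$. We address both limitations. The worst cases resemble mean reversion, an effect observed in in-context learning: when a label count is fixed, the visible labels point away from the hidden one.

For fixed odd $k$, we show that the worst-case probability of a deviation $\varepsilon$ between the LOO error and the true error is $\exp(-\Theta(\frac{n\varepsilon}{k}\log(1+\varepsilon\sqrt k)))$. This holds for $\varepsilon$ from order $k^{1/4}/\sqrt n+k/n$ up to a constant, and the upper bound is valid in every metric space. We then show that mean reversion prevents uniform convergence over $k$, but only in one direction: with high probability, no value of $k$ has a substantially optimistic LOO error. Consequently, the $k$-NN rule that minimizes the LOO error over all $k$ is universally consistent in $\mathbb R^d$.

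## 1 Introduction

Nearest-neighbor classifiers are used on many kinds of data, from a few measurements to high-dimensional learned representations. Their error is commonly estimated by classifying each training example with that example removed. The same estimate is then minimized to choose $k$. Write $L_k$ for the true error of the trained rule and $\hat L_k$ for its LOO estimate.

The distribution-free theory of this estimate goes back to Rogers and Wagner [13], who proved $\mathbb E(\hat L_k-L_k)^2=O(k/n)$ for rules that use only $k$ neighbors. Devroye and Wagner [6] obtained $O(\sqrt k/n)$ for the majority vote. They also proved a tail bound of order $\exp(-cn\varepsilon^3/(k\gamma_d))$ in $\mathbb R^d$, where the geometric constant $\gamma_d$ grows exponentially with $d$. Celisse and Mary-Huard [4] derived concentration bounds for leave-$p$-out estimates, again with such a constant.

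Other work concerns stability and model selection. Exponential bounds are available for uniformly stable algorithms [2, 3], but a vote is not uniformly stable. Li [9] and Azadkia [1] analyzed the cross-validated choice of $k$ in regression with squared loss, where a tied vote causes no discontinuity. For classification, the available route is a union bound over $k$; see [5, Chapters 24 and 26]. Recent papers [10, 12] construct new predictors with small LOO loss, which is a different task from evaluating a given rule.

To our knowledge, two gaps have remained. First, no exponential bound free of the dimension is known, and neither is the correct exponent. Second, a union bound with the known inequalities requires a cap on $k$, such as $k=o(n/\log n)$ in $\mathbb R^d$. It does not establish consistency of the plain LOO minimizer. We therefore ask: **Without assumptions on the data, how far can the LOO error of $k$-NN be from its true error, and can it be trusted to choose $k$?**

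The worst cases for LOO resemble the mean reversion of He et al. [7, Theorem 2]. They show that a Bayes predictor trained on prompts with a fixed label count predicts the label that the examples lack. A majority vote does the opposite. Hence, if $k+1$ mutual neighbors happen to have balanced labels, LOO misclassifies all of them. Balance has probability of order $k^{-1/2}$, so about $\frac12\log k$ nats suffice to spoil $k$ predictions. A single tied majority is a familiar bad case for cross-validation [5, Chapter 24; 11]. We show that fixed label counts determine both the size and the direction of the worst deviations.

The main difficulty is that, outside low dimensions, one example can be a neighbor of all the others. We handle this by comparing LOO with a holdout set whose law depends on the labels (**Lemma 1**). This gives a dimension-free exponential inequality for all local rules (**Proposition 1**). Counting nearly balanced neighborhoods then gives the optimal exponent for the majority vote (**Theorem 1**).

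When $k$ varies, some value can balance a neighborhood containing half the sample, and uniform convergence fails (**Proposition 2**). However, almost all near ties are governed by a bounded number of label counts (**Lemma 2**). Including an example's own label in these counts can only help to classify it. This yields a one-sided bound for all $k$ simultaneously (**Theorem 2**) and universal consistency (**Corollary 1**).

## 2 Error Analysis with a Fixed $k$

Section 2.1 introduces the model. Section 2.2 gives the holdout comparison and the tail bounds. Throughout, $c,C$ are positive absolute constants that may change from line to line.

### 2.1 Setups

**Assumption 1 (Data).** The examples $Z_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d. from an arbitrary law $P$ on $\mathcal X\times\{-1,+1\}$, with input marginal $P_X$.

**Assumption 2 (Neighbors).** A measurable function $\delta:\mathcal X^2\to\mathbb R$ is fixed. Each example carries an independent mark $\xi_i$, uniform on $[0,1]$. A query $x$ ranks the examples by $\delta(x,X_i)$, breaking ties by $\xi_i$.

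The function $\delta$ need not be a metric. Sorting the sample by its marks shows that this convention has the same law as breaking ties by index.

For $I\subseteq[n]$, let $N_m(x;I)$ be the first $m$ indices of $I$ in the ranking of $x$. It is empty for $m\le0$ and equals $I$ for $m\ge|I|$. Put $V_m(x;I)=\sum_{j\in N_m(x;I)}Y_j$. When $k$ is understood, write $N(x)=N_k(x;[n])$ and $V(x)=V_k(x;[n])$. With $\operatorname{sgn}0=+1$, define for $1\le k<n$
$$
L_k=P\{(x,y):\operatorname{sgn}V(x)\ne y\},\qquad
\hat L_k=\frac1n\sum_{i=1}^n\mathbf 1\{\operatorname{sgn}V_k(X_i;[n]\setminus\{i\})\ne Y_i\}.
$$

### 2.2 Holdout Comparison and Tail Bounds

**Holdout comparison.** Fix $\rho\in(0,1/2]$ and a finite set $\mathcal A$ of messages. For each $R\subseteq[n]$ and $a\in\mathcal A$, let $f_{R,a}:\mathcal X\times\{-1,+1\}\to[0,1]$ be built from the examples outside $R$ and from auxiliary randomness independent of the sample.

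The following objects may depend on the entire sample and on the auxiliary randomness: numbers $u_0,u_1,\dots,u_n\in[0,1]$, a set $H\subseteq[n]$, and a message $a(R)$ for each $R$. Write $f_R=f_{R,a(R)}$. Call a law $\nu$ of $R$ *admissible* if indices enter $R$ independently, each with probability at most $2\rho$, and indices of $H$ never enter.

**Lemma 1.** Suppose a random variable $\beta$ satisfies, for every admissible $\nu$,
$$
\frac1n\sum_{i\notin H}\mathbb E_{R\sim\nu}\Big[\big(u_i-f_{R\cup\{i\}}(Z_i)\big)_++\big(Pf_{R\cup\{i\}}-u_0\big)_+\Big]\le\beta .
$$
Then, for $t>0$, with probability at least $1-e^{-t}$,
$$
\frac1n\sum_{i=1}^nu_i-u_0\le2\rho+4\beta+\frac{4|H|}n+\frac{2(t+\log|\mathcal A|)}{\rho n}.
$$

Appendix B.1 contains the proof. Obtaining concentration from products over random subsets is an idea of Impagliazzo and Kabanets [8]. Here the product is a holdout statistic, and we reweight the subset according to the LOO outcomes.

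**Local rules.** A rule is *$k$-local* if its prediction at $x$ is a fixed function of $x$ and its $k$ first-ranked examples.

**Proposition 1 (Local rules).** Let $L$ and $\hat L$ be the true and LOO errors of a $k$-local rule. Under Assumptions 1 and 2, with probability at least $1-2e^{-t}$,
$$
|\hat L-L|\le12\sqrt{kt/n}+4k/n .
$$

The proof is in Appendix B.2. Compared with [6], the dimension disappears and $\varepsilon^3$ becomes $\varepsilon^2$.

**Majority vote.** A few deletions can change a vote only when it is nearly balanced. Accounting for this gives the sharp bound. Let
$$
\Psi(\varepsilon)=\frac{n\varepsilon}{k}\log\big(1+\varepsilon\sqrt k\big).
$$

**Theorem 1 (Optimal tail).** Let $k<n$ be odd.

1. Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$,
$$\mathbb P\big(|\hat L_k-L_k|>\varepsilon+Ck/n\big)\le4e^{-c\Psi(\varepsilon)}.$$
2. If $\max\{k/n,\ k^{1/4}/\sqrt n\}\le\varepsilon\le1/300$, there is a distribution on $\mathbb R\times\{-1,+1\}$ for which, with the usual distance,
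$$\mathbb P\big(\hat L_k-L_k>\varepsilon\big)\ge ce^{-C\Psi(\varepsilon)}.$$

The two parts are proved in Appendices B.3 and B.4. Since $\Psi(\varepsilon/2)\ge\Psi(\varepsilon)/4$, their exponents match on the range of part 2 once $\varepsilon\ge2Ck/n$.

There are two regimes. For $\varepsilon\le k^{-1/2}$, the tail is Gaussian with variance of order $\sqrt k/n$. For larger $\varepsilon$, the exponent is the cost of balancing about $n\varepsilon/k$ out of $n/k$ neighborhoods.

## 3 Mean Reversion with a Data-Dependent $k$

The usual analysis of a selected parameter bounds $\max_k|\hat L_k-L_k|$. We first show that this quantity need not tend to zero, and then prove the one-sided statement that selection requires.

**Illustration of the obstacle.** The failure already occurs when the inputs carry no information.

**Proposition 2 (No uniform convergence).** If $X$ is constant and $Y$ is a fair sign, then
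$$
\liminf_{n\to\infty}\mathbb P\Big(\max_{k<n}(\hat L_k-L_k)\ge\tfrac15\Big)\ge\tfrac12 .
$$

In the proof (Appendix B.5), the search over $k$ finds a large, exactly balanced neighborhood. It thus recreates the fixed-count prompts of [7] from independent examples.

**Structure of near ties.** Fix $\gamma\in(0,1/8)$. For the rest of this section and its proofs, set
$$
\varepsilon=n^{-\gamma},\quad \rho=\frac{\log n}{\varepsilon n},\quad r=\lceil12\rho n\rceil,\quad w=\frac\varepsilon\rho,\quad q=\Big\lceil\frac{4\log n}\varepsilon\Big\rceil .
$$
Let $W(x)$ be the set of indices whose rank from $x$ lies in $(k-r,k+r]$. Let $I_y=\{j:Y_j=y\}$.

**Definition 1.** Fix $k$ and a label $y$.

- A query $x$ is *$y$-critical* if $|V(x)|\le2r+2$ and $W(x)$ contains an index of label $-y$.
- A list of *anchors* $x_1,\dots,x_s\in\mathcal X$ divides $I_y$ into *cells*, according to membership in $N(x_1),\dots,N(x_s)$. The empty list gives the single cell $I_y$.
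- A query $x$ is *$y$-covered* if $N(x)\cap I_y$ differs from some union of cells in at most $w$ indices.

Let $\mu_n$ be the average of $P_X$ and the empirical law of the inputs. A *pool* consists of $q$ independent draws from $\mu_n$. Each draw uses auxiliary randomness: a fair coin chooses between a fresh input and $X_J$ for a uniform index $J$.

**Lemma 2.** There is an integer $\ell=\ell(\gamma)$ such that the following holds for $n\ge n_0(\gamma)$. Draw $\ell$ pools independently. With probability at least $1-\frac12n^{-2}$, for every $k$ and $y$ there is a list of fewer than $\ell$ anchors, the $s$-th taken from pool $s$, such that
$$
\mu_n\{x:x\text{ is }y\text{-critical and not }y\text{-covered}\}\le\varepsilon .
$$

The proof is in Appendix B.6. Each critical query that is not yet covered forces a new label count into a short interval. This is polynomially unlikely, so it happens only a bounded number of times.

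**Direction of the error.** We can now control all values of $k$ together.

**Theorem 2 (One-sided uniform bound).** For every $\gamma\in(0,1/8)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that under Assumptions 1 and 2,
$$
\mathbb P\big(L_k\le\hat L_k+C_\gamma n^{-\gamma}\ \text{ for all }1\le k<n\big)\ge1-n^{-2}.
$$

Appendix B.7 gives the proof. We hold out a small set and tell a classifier how many held-out examples lie in each cell. This takes $O_\gamma(\log n)$ bits and lets it reproduce almost all test predictions. At a held-out example, the counts may also include that example's own label. This is exactly the contribution that LOO removes, and restoring it moves the vote toward the correct answer.

Let $L^*$ be the Bayes error, and let $\bar L_{m,k}$ be the expected error of $k$-NN trained on $m$ examples.

**Corollary 1 (Universal consistency).** Let $\hat k$ be any minimizer of $\hat L_k$ over $1\le k<n$. Under Assumptions 1 and 2,
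$$
\mathbb EL_{\hat k}\le\min_{k<n}\bar L_{n-1,k}+C_\gamma n^{-\gamma}+n^{-2}.
$$
Thus the selected rule is consistent whenever some deterministic sequence of values of $k$ is. In Euclidean $\mathbb R^d$, we have $\mathbb EL_{\hat k}\to L^*$ for every $P$. If $X$ has a density, then also $L_{\hat k}\to L^*$ almost surely.

The proof is in Appendix B.8.

## 4 Conclusion

Balanced label counts govern the worst behavior of the LOO estimate for nearest neighbors. Their probability gives the optimal tail exponent, and the direction of their effect makes an unrestricted search over $k$ consistent. The finite-sample upper bounds require no geometry. We do not claim that the exponent $1/8$ in Theorem 2 is optimal. Its best value, and extensions to weighted votes and more than two classes, are left open.

# Appendix

Appendix A lists the standard estimates we use. Appendix B proves the results in the order stated.

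## A Standard Estimates

Let $T$ be a sum of independent Bernoulli variables.

- **(F1)** If $u\ge6\,\mathbb ET$, then $\mathbb P(T\ge u)\le2^{-u}$, by Chernoff's bound.
- **(F2)** If $T$ has variance $\sigma^2>0$, then $\mathbb P(T=j)\le1/\sigma$ for every $j$. This follows by Fourier inversion from $|\mathbb Ee^{i\theta T}|\le e^{-2\sigma^2\sin^2(\theta/2)}$.
- **(F3)** If $T\sim\mathrm{Bin}(g,p)$ and $1\le b\le g/2$, then $\mathbb P(T=b)\le1/\sqrt b$. Maximize at $p=b/g$ and apply Stirling's bounds.
- **(F4)** If $T\sim\mathrm{Bin}(g,p)$ and $j$ is an integer with $gp<j<g$, then $\mathbb P(T\ge j)\ge1-\Phi\big(\sqrt{2g\,\mathrm{kl}(j/g,p)}\big)$ [15]. Here $\Phi$ is the standard normal distribution function and $\mathrm{kl}$ is binary relative entropy.

## B Proofs

### B.1 Proof of Lemma 1

Let $\mathbb E_\rho$ average over a set $R$ that contains each index independently with probability $\rho$. Define
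$$
M=\sum_{a\in\mathcal A}\mathbb E_\rho\prod_{i\in R}\frac{1+f_{R,a}(Z_i)}{1+Pf_{R,a}}.
$$
For fixed $R$ and $a$, the examples in $R$ are independent of $f_{R,a}$, so the product has mean one. By Markov's inequality, $\log M\le t+\log|\mathcal A|$ with probability at least $1-e^{-t}$.

Put $v_i=(1+u_i)/(1+u_0)$ for $i\notin H$, and $v_i=0$ for $i\in H$. Since $v_i\in[0,2]$, the inclusion probabilities $\nu_i=\rho v_i/(1-\rho+\rho v_i)$ define an admissible law. Keeping only sets disjoint from $H$, and only the message $a(R)$, gives
$$
M\ge\prod_{i=1}^n(1-\rho+\rho v_i)\ \cdot\ \mathbb E_\nu\prod_{i\in R}\frac{1+f_R(Z_i)}{1+u_i}\cdot\frac{1+u_0}{1+Pf_R}.
$$
The function $\log(1+x)$ is increasing and $1$-Lipschitz on $[0,1]$. Also, $\mathbb E_\nu\sum_{i\in R}\psi_i(R)=\sum_i\nu_i\,\mathbb E_\nu\psi_i(R\cup\{i\})$ for any functions $\psi_i$. Jensen's inequality therefore bounds the last expectation below by $e^{-2\rho n\beta}$.

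Write $\bar u=n^{-1}\sum_{i=1}^nu_i$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$
\log M\ge\rho n\,\frac{\bar u-u_0}{1+u_0}-2\rho|H|-\rho^2n-2\rho n\beta .
$$
Rearrange and use $1+u_0\le2$. ∎

### B.2 Proof of Proposition 1

Use one message and $H=\emptyset$. Let $f_R$ be the loss of the rule trained outside $R$, set to zero if fewer than $k$ examples remain. Let $u_i$ be the LOO losses and $u_0=L$.

A prediction changes only if one of its $k$ neighbors is deleted. An admissible $R$ hits these neighbors with probability at most $2\rho k$. For a test query, the additional index $i$ is a neighbor for $k$ of the $n$ values of $i$. Thus $\beta=4\rho k+k/n$ is valid, and Lemma 1 gives
$$
\hat L-L\le18\rho k+\frac{2t}{\rho n}+\frac{4k}n .
$$
Choose $\rho=\sqrt{t/(9kn)}$. If this exceeds $1/2$, the claim is trivial. Replacing each loss by one minus the loss gives the other direction. ∎

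### B.3 Proof of Theorem 1, Upper Bound

Write $k=2h-1$ and take $\rho\le1/32$. We use Lemma 1 as in B.2, with the prediction $\operatorname{sgn}V_k(x;[n]\setminus R)$ and a set $H$ chosen below.

**Step 1: The effect of deletions.** In this proof, a query $\omega$ is either a test input with training set $[n]$, or an input $X_i$ with training set $[n]\setminus\{i\}$. Let $\Lambda$ be $nP_X$ on the first kind and counting measure on the second. Its total mass is $2n$.

Suppose label $y$ wins the vote at $\omega$. Let $B(\omega)$ consist of the training indices of label $y$ that precede the $h$-th training index of label $-y$. If there is no such index, take all training indices of label $y$. Write $|B(\omega)|=h+m(\omega)-1$, so that $m(\omega)\ge1$. Let $B^0(\omega)$ be the first $h$ members of $B(\omega)$.

Label $y$ still wins if at least $h$ members of $B$ survive. A change therefore needs at least $m$ deletions from $B$, including one from $B^0$. If $i\notin B^0$, deleting $R\cup\{i\}$ can change the prediction only if $R$ contains a member of $B^0\setminus H$ and at least $m-2$ other members of $B$. By a union bound and the exponential Markov inequality, this has probability at most
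$$
2\rho\,|B^0\setminus H|\,4^{2-m}(1+6\rho)^{h+m}\le\theta\,2^{-m}|B^0\setminus H|,\qquad\theta=32\rho e^{6\rho h}.
$$
The case $i\in B^0$ never occurs for the LOO query $i$. For each test query it occurs for $h$ values of $i$.

Define
$$
\lambda_v=\theta\int2^{-m(\omega)}\mathbf 1\{v\in B^0(\omega)\}\,\Lambda(d\omega),\qquad H=\{v:\lambda_v>1\},\qquad T=\sum_v\min(1,\lambda_v).
$$
We may take $n\beta=h+\sum_{v\notin H}\lambda_v$, so that $|H|+n\beta=h+T$. Each one-sided deviation is then, with probability at least $1-e^{-t}$, at most
$$
2\rho+\frac{4(h+T)}n+\frac{2t}{\rho n}.\tag{1}
$$

**Step 2: Sampling queries.** Independently of the data, draw a Poisson process of pairs $(\omega_s,j_s)$ with intensity $\theta\,2^{-j}\Lambda(d\omega)$, $j\ge1$. List the pairs in an order independent of the data. Call $s$ *$y$-active* if $y$ wins at $\omega_s$ and $m(\omega_s)=j_s$. Let $T_y$ be the size of the union of $B(\omega_s)$ over the $y$-active $s$.

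Given the data, $T_++T_-$ has mean at least $\sum_v(1-e^{-\lambda_v})\ge T/2$. Put $\kappa=4\rho\le1/8$. Jensen's and the Cauchy–Schwarz inequalities give
$$
\mathbb Ee^{\rho T}\le\max_y\mathbb Ee^{\kappa T_y}.
$$

**Step 3: The cost of fixed counts.** Fix $y$. Condition on the Poisson process, all labels, the marked inputs of label $-y$, and the marked examples named by LOO queries in the process. The remaining marked inputs of label $y$ are i.i.d.; call them *free*. Each $s$ now determines a fixed region $\Gamma_s$ of marked inputs. It is $y$-active exactly when the number of free points in $\Gamma_s$ equals a prescribed integer, which is at most $h+j_s$.

Let $g_s$ count the free points outside all earlier $y$-active regions, and let $n_s$ count those among them that lie in $\Gamma_s$. Call $s$ *regular* if it is $y$-active and $g_s\ge2(h+j_s)$. From the first $y$-active $s$ that is not regular onward, fewer than $2(h+j_s)$ free points can join the union. Each pair also names at most one point that is not free. Hence
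$$
T_y\le2h+3\sum_sj_s+\sum_{s\text{ regular}}n_s .
$$
Expand over subsets $\mathcal S$ of the pairs:
$$
\exp\Big(\kappa\sum_{s\text{ regular}}n_s\Big)=\sum_{\mathcal S}\prod_{s\in\mathcal S}(e^{\kappa n_s}-1)\,\mathbf 1\{s\text{ regular}\}.
$$
For fixed $\mathcal S$, recompute $g_s$ and $n_s$ using only the earlier regions in $\mathcal S$. When the product is nonzero, all these regions are $y$-active. So $g_s$, $n_s$ and the product can only increase.

Reveal the free points in the regions of $\mathcal S$, one region at a time. Given the past, the recomputed $g_s$ is known and $n_s$ is binomial with $g_s$ trials. Regularity forces $n_s$ to equal a known value $b\le h+j_s\le g_s/2$. The factor vanishes unless $b\ge1$. By (F3), its conditional mean is at most
$$
(e^{\kappa b}-1)/\sqrt b\le\kappa\sqrt{h+j_s}\,e^{\kappa(h+j_s)}.
$$
Summing over $\mathcal S$, the conditional mean of $e^{\kappa T_y}$ is at most $e^{2\kappa h}\prod_s\varphi(j_s)$, where
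$$
\varphi(j)=e^{3\kappa j}\big(1+\kappa\sqrt{h+j}\,e^{\kappa(h+j)}\big).
$$
Average over the Poisson process. Since $e^{4\kappa}\le e^{1/2}<2$,
$$
\log\mathbb Ee^{\rho T}\le2\kappa h+2\theta n\sum_{j\ge1}2^{-j}(\varphi(j)-1)\le C\rho\big(h+\theta n\sqrt h\,e^{4\rho h}\big).
$$

**Step 4: Choice of $\rho$.** Apply Markov's inequality to $e^{\rho T}$ and substitute in (1). With probability at least $1-4e^{-t}$,
$$
|\hat L_k-L_k|\le\frac{Ck}n+C\rho\sqrt k\,e^{10\rho k}+\frac{6t}{\rho n}.
$$
Take $\rho=c_1k^{-1}\log(1+\varepsilon\sqrt k)$ with $c_1\le1/32$. Because $\log(1+x)\le x/\sqrt{1+x}$, the middle term is at most $Cc_1\varepsilon$. This is at most $\varepsilon/2$ for small $c_1$. Taking $t=\rho n\varepsilon/12=c_1\Psi(\varepsilon)/12$ completes the proof. ∎

### B.4 Proof of Theorem 1, Lower Bound

Again write $k=2h-1$. Let $X$ be uniform on $A=\lfloor n/(2h)\rfloor$ points of $\mathbb R$, and let $Y$ be an independent fair sign. Then $L_k=1/2$.

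A binomial median is at least the integer part of the mean. So each atom receives at least $2h$ examples with probability at least $1/2$. The number $g$ of such atoms therefore satisfies $g\ge A/4\ge n/(16h)$ with probability at least $1/3$. Condition on inputs and marks for which this holds.

**Balanced cores.** In each of these atoms, call the $2h$ examples with the smallest marks a *core*. The LOO neighbors of a core member are the other members. Let $S_b$ be the label sum of core $b$. If $S_b=0$, every member is misclassified. Otherwise exactly the minority members are. Thus
$$
n(\hat L_k-\tfrac12)=hT-\frac12\sum_b|S_b|+D,\qquad D=-\frac12\sum_{i\text{ outside the cores}}Y_i\hat Y_i .\tag{2}
$$
Here $\hat Y_i$ is the LOO prediction and $T\sim\mathrm{Bin}(g,p)$ counts the balanced cores, with
$$
p=\binom{2h}h4^{-h}\in\Big[\frac1{2\sqrt h},\frac12\Big].
$$

**The other terms.** Each LOO loss has mean $1/2$, so $\mathbb E|S_b|/2=hp$. Given which cores are balanced, $\frac12\sum_b|S_b|$ has mean $(g-T)hp/(1-p)$ and variance at most $gh\le n/2$. If $T\ge gp$, Chebyshev's inequality shows that it is at most $ghp+n\varepsilon$ with conditional probability at least $1/2$.

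Next condition on all core labels. Each $\hat Y_i$ is a nondecreasing function of at most $k$ remaining labels, not including $Y_i$. Let $\partial_j\hat Y_i\in\{0,1\}$ be half its increment when $Y_j$ changes from $-1$ to $+1$. For distinct $i,j$ outside the cores,
$$
\mathbb E[Y_i\hat Y_iY_j\hat Y_j]=\mathbb E[\partial_j\hat Y_i\,\partial_i\hat Y_j]\le\mathbb E\,\partial_j\hat Y_i=\mathbb E[Y_j\hat Y_i].
$$
For each $i$, these bounds sum over $j$ to at most $\sqrt k$, by Cauchy–Schwarz. Hence $\mathbb ED^2\le n(1+\sqrt k)/4\le(n\varepsilon)^2/2$. So $D\ge-n\varepsilon$ with conditional probability at least $1/2$.

By (2), on the event $T\ge gp+4n\varepsilon/h$, we have $\hat L_k-L_k\ge2\varepsilon$ with conditional probability at least $1/4$.

**The binomial tail.** Put $j=\lceil gp+4n\varepsilon/h\rceil$ and $u=j-gp$. The assumptions on $\varepsilon$ give $u\le8n\varepsilon/h<g/2$ and $u/(gp)\le256\,\varepsilon\sqrt h$. Using $\log(1+x)\le x$,
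$$
g\,\mathrm{kl}(j/g,p)\le u\log\Big(1+\frac u{gp}\Big)+\frac{2u^2}g\le3u\log\Big(1+\frac u{gp}\Big)\le C\Psi(\varepsilon).
$$
The middle step uses $2u/g\le\min\{1,u/(gp)\}$. Now apply (F4) and the bound $1-\Phi(\sqrt{2x})\ge ce^{-2x}$. ∎

### B.5 Proof of Proposition 2

Sort the examples by their marks, and let $S_j=Y_1+\dots+Y_j$. By the arcsine law for the last zero, the probability that $S_j=0$ for some $j\in[n/2,n]$ tends to $1/2$.

For such a $j$, take $k=j-1$. Each of the first $j$ examples has LOO vote $-Y_i$ and is misclassified. The other examples all receive the same prediction, so at least $(n-j-|S_n|)/2$ of them are misclassified. Therefore $\hat L_k\ge3/4-|S_n|/(2n)$, whereas $L_k=1/2$. Finally, $S_n/n\to0$ in probability. ∎

### B.6 Proof of Lemma 2

Put $\eta=1/4-2\gamma>0$ and $\ell=\lceil4/\eta\rceil$. Take $n$ large enough that $w\ge2\ell(r+1)$.

Fix $k$ and $y$, and choose anchors greedily. At step $s\le\ell$, stop if the critical uncovered queries have $\mu_n$-mass at most $\varepsilon$. Otherwise take one of them from pool $s$. The probability that this pool contains none is at most $(1-\varepsilon)^q\le n^{-4}$.

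If the procedure neither stops nor fails, it produces a *chain* $x_1,\dots,x_\ell$: each $x_s$ is $y$-critical and is not $y$-covered by its predecessors. We bound the probability that a fixed choice of one position in each pool gives a chain.

**Reduction to fixed regions.** Condition on the auxiliary randomness, all labels, the marked inputs of label $-y$, and the at most $\ell$ marked examples named by these positions. The anchors are now fixed. The remaining marked inputs of label $y$, again called free, are i.i.d.

In a chain, $W(x_s)$ contains an example of label $-y$. Say it is the $c_s$-th example of that label in the ranking of $x_s$. Let $\Gamma_s$ be the region of marked inputs ranked before it. For fixed $c_s$, this region is determined by the conditioning.

The indices in $\Gamma_s$ differ from $N(x_s)$ in at most $r$ places. Both label counts in $N(x_s)$ are within $r+1$ of $k/2$. Hence $c_s$ has at most $4r+3$ possible values, and a chain satisfies the following two conditions for each $s$:

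- **(a)** The number of free points in $\Gamma_s$ lies in a prescribed set of at most $4r+3$ integers.
- **(b)** On the free points, $\Gamma_s$ differs from every Boolean combination of $\Gamma_1,\dots,\Gamma_{s-1}$ in more than $w/2$ places.

To see (b), suppose some combination were that close. The same combination of the sets $N(x_1),\dots,N(x_{s-1})$ would approximate $N(x_s)$ on $I_y$ within $w/2+\ell r+\ell\le w$ indices. Then $x_s$ would be covered.

**One step.** Fix $c_1,\dots,c_\ell$, and reveal the memberships of the free points in $\Gamma_1,\dots,\Gamma_{s-1}$. This determines (a) and (b) for all earlier steps. Memberships in $\Gamma_s$ are now independent Bernoulli variables, whose parameters depend only on the revealed pattern. Let $\sigma^2$ be the variance of their sum.

If $\sigma^2>w/24$, then (a) has probability at most $5(4r+3)/\sqrt w$, by (F2).

If $\sigma^2\le w/24$, take the union of the patterns whose parameter exceeds $1/2$. Its number of disagreements with $\Gamma_s$ is a sum of independent Bernoulli variables with mean at most $2\sigma^2\le w/12$. By (F1), (b) has probability at most $2^{-w/2}$, which is below the preceding bound.

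**Union bound.** Multiply over the steps, then sum over the values $c_s$ and the pool positions. The probability that a chain exists is at most
$$
\big(5q(4r+3)^2/\sqrt w\big)^\ell .
$$
The base is $O(n^{4\gamma-1/2}\log^{7/2}n)$, hence at most $n^{-\eta}$ for large $n$. So this probability is at most $n^{-4}$. Over all $k$ and $y$, the total failure probability is at most $2n(\ell+1)n^{-4}\le\frac12n^{-2}$ for large $n$. ∎

### B.7 Proof of Theorem 2

By enlarging $C_\gamma$, we may assume that $n$ is large. In particular, $\rho\le1/2$ and $w\ge2r$.

Let $k$ maximize $L_k-\hat L_k$. We apply Lemma 1 with $u_i$ the indicator that the $i$-th LOO prediction is correct, and $u_0=1-L_k$. The pools supply the auxiliary randomness. Outside the event of Lemma 2, use any messages, $H=\emptyset$ and $\beta=2$. On that event, take the anchors it provides for this $k$ and both labels. Let $H$ be the set of sample indices drawn as these anchors, so $|H|\le2\ell$.

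**Step 1: A classifier that is told the counts.** For $R$ disjoint from $H$, put $I=[n]\setminus R$. The message $a(R)$ lists:

- the value $k$ and the pool positions of the anchors;
- the size $|N(x_s)\setminus R|$ for each anchor;
- the count $|R\cap Q|$ for each cell $Q$, indexed by its label and membership pattern.

These messages lie in a fixed set $\mathcal A$ with $\log|\mathcal A|=O_\gamma(\log n)$. Each $N(x_s)\setminus R$ is an initial segment of $I$ in the ranking of $x_s$. Therefore every $Q\setminus R$ can be recovered from the message, the auxiliary randomness and the examples in $I$.

Given $x$, *select* a cell $Q$ if more than half of $Q\setminus R$ lies in $N_k(x;I)$. Let $m_y$ be the sum of $|R\cap Q|$ over the selected cells of label $y$. Predict $\operatorname{sgn}F(m_+,m_-)$, where
$$
F(a,b)=V_{k-a-b}(x;I)+a-b .
$$
Let $f_R$ indicate that this prediction is correct. The same recipe defines $f_{R,a}$ for every message; set $f_{R,a}=0$ if $a$ is invalid or names an anchor index in $R$. Thus $f_{R,a}$ does not use the examples in $R$.

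The function $F$ is nondecreasing in its first argument and nonincreasing in its second. A unit step in either argument changes it by at most $2$.

**Step 2: Exceptional indices.** Call $x$ *good* if, for each $y$, it is $y$-covered or not $y$-critical. By Lemma 2, the other queries have $\mu_n$-mass at most $2\varepsilon$.

Whenever $x$ is $y$-covered, fix a witnessing union of cells $A_y(x)$. Let $E(x)$ consist of $W(x)$, all cells of size at most $4w$, and the sets $(N(x)\cap I_y)\triangle A_y(x)$. This set does not depend on $R$, and $|E(x)|=O_\gamma(w)$.

Suppose $|R|\le r$ and $x$ is $y$-covered. The set $N_k(x;I)$ contains $N(x)\setminus R$ and at most $r$ other indices. Consider a cell $Q\subseteq I_y$ with $|Q|>4w$. If $Q\subseteq A_y(x)$, at most $w$ members of $Q\setminus R$ lie outside $N_k(x;I)$. Otherwise at most $w+r$ lie inside. Since $w+r\le(4w-r)/2$, the cell is selected exactly when $Q\subseteq A_y(x)$. Consequently,
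$$
\text{an index in }I_y\setminus E(x)\text{ lies in a selected cell if and only if it lies in }N(x).\tag{3}
$$

**Step 3: Comparing the votes.** Let $x$ be good and $|R|\le r$. We consider two situations:

- *Test:* $R\cap E(x)=\emptyset$. Put $N^*=N(x)$.
- *LOO:* $x=X_i$, $i\in R$, and $(R\setminus\{i\})\cap E(x)=\emptyset$. Put $N^*=N_k(x;[n]\setminus\{i\})$.

We claim that in the first situation the classifier predicts $\operatorname{sgn}V(x)$. In the second, we claim that it is correct whenever the LOO prediction is.

Let $r_y=|R\cap N^*\cap I_y|$. The vote of $N^*$ equals $F(r_+,r_-)$. The sets $N^*$ and $N(x)$ can differ only in $i$ and in the index of rank $k+1$, which belongs to $W(x)$. In particular, their votes differ by at most $2$.

Both $(r_+,r_-)$ and $(m_+,m_-)$ lie in the rectangle $[0,|R\cap I_+|]\times[0,|R\cap I_-|]$, on which $F$ varies by at most $2r$. So the two predictions agree if $|V(x)|>2r+2$. Suppose instead that $|V(x)|\le2r+2$, and consider each label $y$.

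*If $x$ is not $y$-covered,* then $w<k<n-w$, since otherwise the empty set or $I_y$ would witness coverage. As $x$ is good, it is not $y$-critical, so every index in $W(x)$ has label $y$. Within the rectangle, increasing the argument for $y$ by one changes $F$ by $y-Y_j$, where $j$ has rank in $(k-r,k]$ within $I$. This index lies in $W(x)$, so the change is zero. Thus $F$ does not depend on that argument on the rectangle.

*If $x$ is $y$-covered,* then (3) gives $m_y=r_y$, with one possible exception. In the LOO situation with $y=Y_i$, the index $i$ may lie in a selected cell. Then $m_y=r_y+1$.

In the test situation the votes are therefore equal. In the LOO situation, the monotonicity of $F$ gives
$$
Y_i\big(F(m_+,m_-)-F(r_+,r_-)\big)\ge0 .
$$
Both claims follow.

**Step 4: Applying Lemma 1.** Let $R$ have an admissible law, and apply Step 3 to $R\cup\{i\}$ for $i\notin H$. By (F1), this set has more than $r$ elements with probability at most $2^{-12\rho n}\le\varepsilon$. The set $R$ meets $E(x)$ with probability at most $2\rho|E(x)|$. For a test query, $i\in E(x)$ for a fraction $|E(x)|/n$ of the indices. Queries that are not good contribute at most twice their $\mu_n$-mass. We may thus take
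$$
\beta=6\varepsilon+(4\rho+1/n)\sup_x|E(x)|=O_\gamma(\varepsilon),
$$
because $\rho w=\varepsilon$ and $1/n\le\rho$.

Apply Lemma 1 with $t=\log(2n^2)$. Since $\rho n=(\log n)/\varepsilon$, every term in its bound is $O_\gamma(\varepsilon)$. Adding the failure probability of Lemma 2 gives $\max_k(L_k-\hat L_k)\le C_\gamma n^{-\gamma}$ with probability at least $1-n^{-2}$. ∎

### B.8 Proof of Corollary 1

On the event of Theorem 2, for every $k$,
$$
L_{\hat k}\le\hat L_{\hat k}+C_\gamma n^{-\gamma}\le\hat L_k+C_\gamma n^{-\gamma}.
$$
Take expectations and use $\mathbb E\hat L_k=\bar L_{n-1,k}$.

In $\mathbb R^d$, Stone's theorem states that $\bar L_{n,k_n}\to L^*$ for every $P$ when $k_n\to\infty$ and $k_n/n\to0$. See [14], and [5, Theorem 6.4] for ties broken by index. Since $L_{\hat k}\ge L^*$, this proves universal consistency.

If $X$ has a density, then $L_{k_n}\to L^*$ almost surely for such sequences [5, Theorem 11.1]. Take $k_n=\lfloor\sqrt n\rfloor$. Proposition 1 with $t=2\log n$, Theorem 2 and the Borel–Cantelli lemma give $L_{\hat k}\le L_{k_n}+o(1)$ almost surely. ∎
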